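# Femto-Caching with Soft Cache Hits and Unequal Content Sizes: The Exact Storage Overhead for Approaching 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft cache hit occurs when a user accepts a cached content in place of the one she requested. Sermpezis, Spyropoulos, Vigneri and Giannakas gave a 1/2-approximation for femto-caching with soft cache hits when all contents have the same size. In that case the optimal ratio is known to be $1-1/e$. We consider arbitrary sizes and any number of caches, where standard rounding attains $1-1/e$ only by enlarging the caches by up to 100%. We show that, unless NP = RP, the smallest enlargement with which polynomial-time algorithms can come arbitrarily close to $1-1/e$ is exactly $\kappa=\frac1{e-1}+\ln(1-\frac1e)\approx12.33\%$. More generally, for every overhead $\delta\in[0,\kappa]$ and fixed $\varepsilon>0$, a randomized polynomial-time algorithm attains the expected ratio $1-e^{\kappa-\delta-1}-\varepsilon$. For $\delta<\kappa$, it is NP-hard to reduce the shortfall from $1-1/e$ to two thirds of this value. With no overhead, the ratio is optimal to within $0.0002$ under the Unique Games Conjecture.

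## I. Introduction

Caches at small cells relieve the backhaul, but each holds only a tiny part of the catalogue. Femto-caching [2] compensates by letting a user draw on several nearby cells. Sermpezis et al. [1] added a second mechanism: when the requested content is missing, the network offers a related one that is stored locally. Their main guarantee [1, Theorem 3] is that greedy placement obtains half of the optimal hit ratio, provided that all contents have the same size. They allow different sizes only for a single cache.

Both of these cases are settled by general results. For equal sizes, the ratio $1-1/e$ is achievable [3] and optimal [4]. For different sizes, it is achievable for one cache [5] and, up to $\varepsilon$, for a constant number of caches [6].

A real network, however, has many caches and contents of very different sizes. For this case we know of no published guarantee above $1/2$ that respects the capacities. The usual remedy is to round a fractional placement, in the manner of [7], until each cache has one fractional content, and then to store that content too. This restores $1-1/e$, but may double the storage. We determine how much extra storage is really needed. Our contributions are the following.

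- *Single-cache rounding:* We give a rounding rule that bounds the hit probability of every request in terms of the available overhead (Section III).
- *Femto-caching with arbitrary sizes:* With overhead $\delta\le\kappa$ and fixed $\varepsilon>0$, we obtain the expected ratio $1-e^{\kappa-\delta-1}-\varepsilon$ in polynomial time. Up to $\varepsilon$, this rises from $0.5838$ at $\delta=0$ to $1-1/e$ at $\delta=\kappa$. It holds for content recommendation (Section IV) and, with nonnegative utilities, for content delivery (Section V).
- *Limits:* Unless NP = RP, no overhead below $\kappa$ suffices to approach $1-1/e$. Under the Unique Games Conjecture, the ratio $0.584$ is NP-hard without overhead (Section VI).

Section VII reviews related work and the origin of our tools, and Section VIII concludes.

## II. Problem Setup

### A. Network and Caching Model

We use the model of [1]. There are $N$ users, a set $\mathcal M$ of $M$ small cells (SCs), and a catalogue $\mathcal K$ of $K$ contents. User $i$ is in range of SC $j$ with probability $q_{ij}$, and requests content $k$ with probability $p_k^i$. Content $n$ has size $s_n>0$, and we scale sizes so that each cache has capacity $1$.

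A *placement* is a set $S\subseteq\mathcal K\times\mathcal M$. For $L\subseteq\mathcal K$ and $x\in\mathbb R_{\ge0}^{\mathcal K}$ we write
$$s(L)=\sum_{n\in L}s_n,\qquad s(x)=\sum_n s_nx_n,\qquad x(L)=\sum_{n\in L}x_n .$$

### B. Soft Cache Hits

User $i$ accepts content $n$ in place of $k$ with probability $u^i_{kn}$, where $u^i_{kk}=1$.

**Optimization Problem 1.** Maximize
$$f(S)=\sum_{i,k}p_k^i\Big(1-\prod_{(n,j)\in S}(1-u^i_{kn}q_{ij})\Big)$$
subject to $\sum_{n:(n,j)\in S}s_n\le1$ for every SC $j$.

We denote the optimal value by $OPT$. With equal sizes, this is Optimization Problem 3 of [1].

**Definition 1.** A *$(\rho,\delta)$-approximation* is a polynomial-time algorithm that always stores total size at most $1+\delta$ in each cache and has expected value at least $\rho\cdot OPT$. Here $OPT$ refers to capacity $1$.

TABLE I: Constants and parameters

| Symbol | Meaning |
|---|---|
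| $\beta$ | $1-1/e=0.63212\ldots$ |
| $\kappa$ | $1/(e-1)+\ln\beta=0.12330\ldots$ |
| $\delta$ | storage overhead |
| $\lambda$ | $1-\kappa+\delta$, for $\delta\le\kappa$ |
| $\Delta(\delta)$ | $(e^{\kappa-\delta}-1)/e$, so that $1-e^{-\lambda}=\beta-\Delta(\delta)$ |
| $\theta$ | accuracy, with $1/\theta$ an integer greater than $4$ |

The function $(1-e^{-y})/\beta-y$ has maximum $\kappa$, attained at $y=-\ln\beta$. Hence
$$1-e^{-y}\le\beta(y+\kappa)\qquad\text{for all }y\ge0. \tag{1}$$

It is convenient to pass to *coverage instances*. Such an instance has the same capacity constraints and an explicit list of *demands* $D\subseteq\mathcal K\times\mathcal M$ with weights $w_D\ge0$. The value of $S$ is the total weight of the demands that it *hits*, that is, intersects.

**Lemma 1.** A $(\rho,\delta)$-approximation for coverage instances, with $\rho\le1$, yields a $(\rho-3\theta,\delta)$-approximation for Optimization Problem 1.

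*Proof.* See Appendix A. ∎

## III. Single Cache with Soft Cache Hits

We first show how to round the fractional contents of one cache. Throughout this section, either $\delta=0$ or $\theta^3\le\delta\le\kappa$.

### A. Fractional Plans

A *core* is a set $L\subseteq\mathcal K$ with $|L|\le\theta^{-7}$ and $s(L)\le1$. It leaves free space $r_L=1-s(L)$. A content $n$ is *light for $L$* if $s_n\le\theta^6r_L$.

A *plan* consists of a probability distribution $(y_L)$ on cores and, for each core, a vector $x_L\ge0$. This vector must be supported on contents that are light for $L$, and must satisfy $s(x_L)\le r_L$. The plan covers a set $D\subseteq\mathcal K$ to the extent
$$z(D)=\sum_{L\cap D\ne\emptyset}y_L+\sum_{L\cap D=\emptyset}y_L\min\{1,x_L(D)\}.$$

### B. Rounding a Plan

The obvious rule draws a core $L$ and samples light contents from $x_L$. It can lose a factor $\beta$ inside the cache, in addition to the loss incurred when caches are combined.

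Algorithm 1 instead pools the light contents of all cores. It gives this pool the overhead and a share $t$ of the free space. With probability $\kappa-\delta$, it stores no core at all.

**Algorithm 1** (rounding one cache)

1. Set $P_L=\lambda y_L$, $\;Q=\sum_LP_Lr_L$ and $\bar x=\sum_LP_Lx_L$.
2. If $Q\le\delta$, choose core $L$ with probability $P_L$, and no core with probability $\kappa-\delta$. Set $m=\bar x$ and $R=\delta$.
3. If $Q>\delta$, set $t=Q-\delta$ and take one of the following branches.
   - With probability $P_L$, choose core $L$, and set $R=r_L+\delta$ and $m=(1-t)x_L+(tr_L+\delta)\,\bar x/Q$. As an exception, if $\delta=0$ and $r_L<\theta^3$, omit the second term of $m$.
   - With probability $\kappa-\delta$, choose no core, and set $R=1+\delta$ and $m=(1+\delta)\,\bar x/Q$.
4. Sample each content $n$ independently with probability $1-e^{-(1-\theta)m_n}$.
5. Store the chosen core. Store the sample as well if its total size is at most $R$.

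The analysis uses two lemmas, which are proved in Appendices B and C.

**Lemma 2.** Suppose that $s(m)\le R$ and that every content in the support of $m$ has size at most $\theta^3R$. Then, for every $D\subseteq\mathcal K$, the sample is stored and meets $D$ with probability at least $(1-3\theta)(1-e^{-m(D)})$.

**Lemma 3.** Let $0<t\le1-\kappa$, $\;0\le\xi\le1/t$ and $0\le\delta\le\kappa$. Put
$$a=1-e^{t-1},\qquad b=1-e^{-t\xi},\qquad G=a\xi+b-ab\min\{\xi,1\}.$$
Then
$$(\kappa-\delta)(1-e^{-\xi})+(t+\delta)G\ \ge\ b .$$

**Lemma 4.** Algorithm 1 stores total size at most $1+\delta$. For every $D\subseteq\mathcal K$, the stored set meets $D$ with probability at least $(1-4\theta)(1-e^{-\lambda z(D)})$.

*Proof.* The size bound is immediate from Step 5.

Since $s(\bar x)\le Q$, every branch has $s(m)\le R$. All light contents have size at most $\theta^6$, so Lemma 2 applies whenever $R\ge\theta^3$. If $R<\theta^3$, then $\delta=0$, and either $m=0$ or the exception applies. In the latter case $m$ is supported on contents of size at most $\theta^6r_L=\theta^6R$. So Lemma 2 applies in every branch.

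Let $\mathcal B$ be the set of cores that meet $D$. Put $c_L=0$ for $L\in\mathcal B$, and $c_L=\min\{1,x_L(D)\}$ otherwise. Define
$$U=\sum_LP_Lc_L\le1,\qquad V=\sum_{L\in\mathcal B}P_L .$$
Then $\lambda z(D)=U+V$ and $\bar x(D)\ge U$.

We first ignore the exception and the factor $1-3\theta$ of Lemma 2. We claim that the resulting miss probability is at most $e^{-U-V}$. If $Q\le\delta$, it is at most $(1-V)e^{-U}$, which suffices.

If $Q>\delta$, put $\xi=U/Q$. Then $t\le\lambda-\delta=1-\kappa$ and $t\xi\le U\le1$, as Lemma 3 requires. The miss probability is at most $e^{-\delta\xi}(1-H)$, where
$$H=(\kappa-\delta)(1-e^{-\xi})+V+\sum_{L\notin\mathcal B}P_L\big(1-e^{-(1-t)c_L-tr_L\xi}\big). \tag{2}$$

By convexity, $e^{-(1-t)c_L}\le1-ac_L$ and $e^{-tr_L\xi}\le1-br_L$. So a core outside $\mathcal B$ contributes at least $P_L(ac_L+br_L-ab\,c_Lr_L)$ to (2). A core in $\mathcal B$ contributes $P_L\ge P_L(br_L+1-b)$. Moreover,
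$$\sum_LP_Lc_Lr_L\le\min\{U,Q\}=Q\min\{\xi,1\}.$$
Summing these bounds, and using $Q=t+\delta$ and Lemma 3, gives
$$H\ge(\kappa-\delta)(1-e^{-\xi})+QG+(1-b)V\ge b+(1-b)V .$$
The miss probability is therefore at most $e^{-\delta\xi}e^{-t\xi}(1-V)\le e^{-U-V}$, as claimed.

The exception occurs only for $\delta=0$, where $t\xi=U$. It lowers the bound (2) by at most
$$\theta^3U\le\theta^3(1-e^{-U})/\beta\le\theta(1-e^{-U-V}).$$
Including the factor from Lemma 2, the hit probability is at least $(1-3\theta)(1-\theta)(1-e^{-U-V})$. ∎

## IV. Femtocaching with Related Content Recommendation

The plans of all caches are chosen jointly by a linear program. For a demand $D$, let $D_j=\{n:(n,j)\in D\}$. All variables below are nonnegative, and $X_{jLn}$ is fixed to zero unless $n$ is light for $L$.

**Optimization Problem 2.** Maximize $\sum_Dw_Dz_D$ subject to
$$\begin{aligned}
&\textstyle\sum_Ly_{jL}=1, && \textstyle\sum_ns_nX_{jLn}\le r_Ly_{jL},\\
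&v_{DjL}\le y_{jL}, && \textstyle v_{DjL}\le\sum_{n\in D_j}X_{jLn}\quad\text{if }L\cap D_j=\emptyset,\\
&z_D\le1, && \textstyle z_D\le\sum_{j,L}v_{DjL}.
\end{aligned}$$

**Lemma 5.** The value of this program is at least $1-\theta$ times the optimum of the coverage instance.

*Proof.* Take an optimal placement, and charge the weight of each hit demand to one pair that hits it. In each cache, let $L$ consist of the $\theta^{-7}$ contents of largest charge, or of all contents if there are fewer.

The other contents have total size at most $r_L$, so at most $\theta^{-6}$ of them are not light for $L$. Each of them carries at most a fraction $\theta^7$ of the charge of the cache. Deleting them in all caches loses at most a fraction $\theta$ of the value. What remains defines an integral solution of the program. ∎

**Algorithm 2** (placement for all caches)

1. Build a coverage instance by Lemma 1.
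2. Solve Optimization Problem 2.
3. For each SC $j$, form the plan with $y_L=y_{jL}$ and $x_L=X_{jL}/y_{jL}$, ignoring cores with $y_{jL}=0$.
4. Round the plans independently with Algorithm 1.

The running time is $K^{O(\theta^{-7})}$ times a polynomial in the input length.

**Theorem 1.** Fix $\delta\in[0,\kappa]$ and $\varepsilon\in(0,1)$. For arbitrary content sizes and any number of caches, Optimization Problem 1 has a randomized
$$\big(1-e^{\kappa-\delta-1}-\varepsilon,\ \delta\big)\text{-approximation}.$$
In particular, it has a $(1-1/e-\varepsilon,\ \kappa)$-approximation.

*Proof.* Take $\theta\le\varepsilon/11$. If $\delta<\theta^3$, replace it by $0$, which changes the target ratio by less than $\theta$. Run Algorithm 2.

Let $z_j$ be the extent to which the plan of SC $j$ covers $D_j$, so that $\sum_jz_j\ge z_D$. Put $h_j=1-e^{-\lambda z_j}$. By Lemma 4 and independence, $D$ is hit with probability at least
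$$1-\prod_j\big(1-(1-4\theta)h_j\big)\ \ge\ (1-4\theta)\big(1-e^{-\lambda\sum_jz_j}\big)\ \ge\ (1-4\theta)(1-e^{-\lambda})z_D .$$
The first step uses the concavity of $c\mapsto1-\prod_j(1-ch_j)$ on $[0,1]$. The second uses the concavity of $1-e^{-\lambda z}$ and $z_D\le1$.

Summing over demands and applying Lemmas 5 and 1 gives the ratio $1-e^{-\lambda}-8\theta$.

Finally, the analysis uses only (1) and $0.12<\kappa<1$. We may thus round $\kappa$ up and $\delta$ down to rational numbers, at a further cost of at most $2\theta$. The total loss is at most $11\theta\le\varepsilon$. ∎

## V. Femtocaching with Related Content Delivery

In the second model of [1], the network delivers the best available alternative, and $u^i_{kn}$ measures the satisfaction of the user. We assume $u^i_{kn}\ge0$, and take an empty maximum to be $0$.

**Optimization Problem 3.** Maximize $\sum_{i,k}p^i_k\max_{(n,j)\in S}u^i_{kn}q_{ij}$ under the constraints of Optimization Problem 1.

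**Corollary 1.** Theorem 1 also holds for Optimization Problem 3.

*Proof.* For a request $(i,k)$, let $D_\tau=\{(n,j):u^i_{kn}q_{ij}>\tau\}$. The maximum equals $\int_0^\infty\mathbf 1[S\cap D_\tau\neq\emptyset]\,d\tau$. At most $KM$ distinct nonempty sets $D_\tau$ occur, so the problem is a coverage instance of polynomial size. ∎

## VI. Performance Limits

**Theorem 2.** The following hold for Optimization Problems 1 and 3, even when all $q_{ij}$ and $u^i_{kn}$ lie in $\{0,1\}$ and there are at most two content sizes.

1. For every $\delta\in[0,\kappa)$, a $\big(\beta-\tfrac23\Delta(\delta),\ \delta\big)$-approximation is NP-hard. In particular, a $(0.6,\,0)$-approximation is NP-hard.
2. For every $\delta\in[0,1)$ and $\varepsilon>0$, a $(\beta+\varepsilon,\ \delta)$-approximation is NP-hard.
3. Under the Unique Games Conjecture, a $(0.584,\,0)$-approximation is NP-hard.

*Proof.* See Appendices D and E. ∎

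Item 2 is essentially Feige's bound [4], and is included for completeness. All three reductions produce a constant gap, so a randomized algorithm with one of these guarantees would imply NP = RP (for item 3, under the conjecture).

**Corollary 2.** Assume NP ≠ RP. A $(1-1/e-\varepsilon,\ \delta)$-approximation for Optimization Problem 1 exists for every $\varepsilon>0$ if and only if $\delta\ge\kappa$. For $\kappa\le\delta<1$, the supremum of the achievable ratios is exactly $1-1/e$.

*Proof.* Combine Theorem 1 with items 1 and 2, noting that $\Delta(\delta)>0$ for $\delta<\kappa$. ∎

## VII. Related Work

**Placement under storage budgets.** Coverage with one budget per group, together with a global budget, was introduced by Chekuri and Kumar [8]. Farbstein and Levin [9] improved their ratio to $1/5$. For our constraints, one can also treat the contents of a cache as a single choice, and use [5] as an approximate oracle within [3]. This approach leads to $1-e^{-\beta}\approx0.468$; see the discussion in [10].

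The ratio $1-1/e-\varepsilon$ is known for submodular multiple knapsack [10], where the value of an item does not depend on its bin. It is also known for assignment problems whose value is additive within each knapsack [11]. Soft cache hits at several cells have neither property.

**Origin of the tools.** Configuration programs for caching appear in [11]. Enumerating valuable items and sampling small ones follows [6], and combining configurations with fractional small items is close to [10]. The conditional sampling in Lemma 1 follows [12]. The rounding step contributed here is Step 3 of Algorithm 1, with its analysis in Lemmas 3 and 4.

The tests in Appendix D are a form of Feige's partition systems [4]. Appendix E uses noisy long codes, as in [14], [15]. Explicit coverage problems can be easier than their value-oracle counterparts [16], which is why we prove hardness for the caching objective itself.

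## VIII. Conclusions

With unequal content sizes and many caches, a storage overhead of $\kappa\approx12.33\%$ suffices to approach the ratio $1-1/e$, and it is necessary unless NP = RP. For smaller overheads, we have determined the shortfall from $1-1/e$ within a factor $3/2$, but not exactly. Closing this gap, and reducing the dependence of the running time on $\varepsilon$, remain open.

## References

[1] P. Sermpezis, T. Spyropoulos, L. Vigneri, T. Giannakas, "Femto-caching with soft cache hits: Improving performance through recommendation and delivery of related content," arXiv:1702.04943, 2017.

[2] K. Shanmugam, N. Golrezaei, A. Dimakis, A. Molisch, G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 2013.

[3] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

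[4] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[5] M. Sviridenko, "A note on maximizing a submodular set function subject to a knapsack constraint," *Oper. Res. Lett.*, 2004.

[6] A. Kulik, H. Shachnai, T. Tamir, "Approximations for monotone and nonmonotone submodular maximization with knapsack constraints," *Math. Oper. Res.*, 2013.

[7] A. Ageev, M. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, 2004.

[8] C. Chekuri, A. Kumar, "Maximum coverage problem with group budget constraints and applications," *APPROX*, 2004.

[9] B. Farbstein, A. Levin, "Maximum coverage problem with group budget constraints," *J. Comb. Optim.*, 2017.

[10] Y. Fairstein, A. Kulik, J. Naor, D. Raz, H. Shachnai, "An almost optimal approximation algorithm for monotone submodular multiple knapsack," arXiv:2004.12224.

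[11] L. Fleischer, M. Goemans, V. Mirrokni, M. Sviridenko, "Tight approximation algorithms for maximum separable assignment problems," *Math. Oper. Res.*, 2011.

[12] R. Karp, M. Luby, N. Madras, "Monte-Carlo approximation algorithms for enumeration problems," *J. Algorithms*, 1989.

[13] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[14] S. Khot, "On the power of unique 2-prover 1-round games," *STOC*, 2002.

[15] S. Khot, G. Kindler, E. Mossel, R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, 2007.

[16] Y. Filmus, R. Schwartz, A. Smal, "Separating coverage and submodular: Maximization subject to a cardinality constraint," arXiv:2411.05553.

[17] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

## Appendix A: Proof of Lemma 1

Discard all contents of size greater than $1$. For a request $(i,k)$, let the random set $D_{ik}$ contain each pair $(n,j)$ independently with probability $u^i_{kn}q_{ij}$. Then
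$$f(S)=\sum_{i,k}p^i_k\Pr[S\cap D_{ik}\ne\emptyset].$$
Put $W=f(\mathcal K\times\mathcal M)$, and assume $W>0$, since otherwise there is nothing to prove. Every single pair is feasible, so the union bound gives $W\le KM\cdot OPT$.

Choose $(i,k)$ with probability $p^i_k\Pr[D_{ik}\neq\emptyset]/W$, and draw $D_{ik}$ conditioned on being nonempty. To do so, draw its first pair from the explicit conditional distribution, and then draw the later pairs independently. A fixed $S$ hits the resulting demand with probability $f(S)/W$.

Take $T=\lceil(KM)^2(KM+\ln(2/\theta))/\theta^2\rceil$ independent demands, each of weight $W/T$. Apply Hoeffding's inequality and a union bound over all $2^{KM}$ placements. With probability at least $1-\theta$, the sampled value of every placement is within $\theta W/(KM)\le\theta\,OPT$ of its true value. The expected ratio is thus at least $(1-\theta)(\rho(1-\theta)-\theta)\ge\rho-3\theta$. ∎

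## Appendix B: Proof of Lemma 2

If $R=0$, then $m=0$ and the claim is trivial. Otherwise, the sample meets $D$ with probability
$$1-e^{-(1-\theta)m(D)}\ge(1-\theta)(1-e^{-m(D)}).$$

Order $D$, and condition on its first sampled content, which has size at most $\theta^3R$. The other contents remain independent, and their probabilities do not increase. Their total size therefore has mean at most $(1-\theta)R$ and variance at most $\theta^3R^2$. By Chebyshev's inequality, the whole sample exceeds $R$ with conditional probability at most $\theta^3/(\theta-\theta^3)^2\le2\theta$. Finally, $(1-\theta)(1-2\theta)\ge1-3\theta$. ∎

## Appendix C: Proof of Lemma 3

For fixed $t$ and $\xi$, the inequality is affine in $\delta$. It suffices to prove it for $\delta=0$ and for $\delta=\kappa$. The case $\xi=0$ is trivial, so let $v=t\xi\in(0,1]$.

**Case 1: $\delta=0$ and $\xi\le1$.** The claim rearranges to
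$$\kappa\ \ge\ \frac{1-e^{-v}}{1-e^{-v/t}}\,\big(1-t-a\,g(v)\big),\qquad\text{where } g(v)=\frac v{e^v-1}.$$
The function $g$ is decreasing and at most $1$, and $a\le1-t$. So the second factor is nonnegative and nondecreasing in $v$. The first factor has logarithmic derivative $(g(v)-g(v/t))/v\ge0$.

The right side is thus largest at $v=t$. There it equals $(1-e^{-t})/\beta-t$, which is at most $\kappa$ by (1).

**Case 2: $\delta=0$ and $\xi\ge1$.** Define
$$J(v)=\beta(v+\kappa)-1+e^{-v},\qquad W(v)=v(e^v-1-v),\qquad \phi(y)=\frac{1-e^{-y}}y .$$
By (1), $J\ge0$. Let $\Phi$ be the left side of the claim minus its right side. Expanding gives
$$e\Phi=eJ(v)+\kappa(1-e^{1-\xi})-vte^t\big(\phi(t)-\phi(v)\big).$$

Put $\omega=1/\xi=t/v$. Since $\phi$ is convex and $(e^y-1-y)/y^2$ is increasing,
$$vte^t\big(\phi(t)-\phi(v)\big)\le vt(v-t)\frac{e^t-1-t}{t^2}\le\omega(1-\omega)W(v).$$
Also $1-e^{1-\xi}\ge1-\omega\ge\omega(1-\omega)$. Therefore
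$$e\Phi\ge eJ(v)-\tfrac14\max\{0,\,W(v)-\kappa\}.$$

For $v\le0.58$ we have $W(v)\le W(0.58)<0.12<\kappa$, and we are done.

On $[0.58,1]$ it suffices to show that $F=4eJ+\kappa-W$ is nonnegative. We have $F(0.58)>0$, and
$$F'(v)=4(e-1)-4e^{1-v}-(1+v)e^v+1+2v .$$
This derivative is concave, with $F'(0.58)>0.12$ and $F'(1)>0.43$. So $F$ is increasing on the interval.

**Case 3: $\delta=\kappa$ and $\xi\le1$.** The claim $(t+\kappa)G\ge b$ is equivalent to
$$(t+\kappa)\,a\,\xi\ \ge\ (1-t-\kappa)(e^{t\xi}-1).$$
The left side is linear in $\xi$ and the right side is convex, so it suffices to check $\xi=0$ and $\xi=1$. The former is an equality. At $\xi=1$ we have $G=\beta$, and the claim is (1).

**Case 4: $\delta=\kappa$ and $\xi\ge1$.** With $y=\xi-1$,
$$G-(1-e^{-\xi})=ay-e^{-1}(e^{-ty}-e^{-y})\ge y\big(a-(1-t)/e\big)\ge0,$$
because $a\ge\beta(1-t)$. Hence $(t+\kappa)G\ge\kappa(1-e^{-\xi})+tG\ge b$ by Case 2. ∎

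## Appendix D: Proof of Theorem 2, Items 1 and 2

We construct coverage instances whose weights form a probability distribution. When we bound their value, we assume that a placement contains no pair that lies in no demand. The first lemma transfers such instances to the caching model.

**Lemma 6.** Fix $\eta>0$ and $\delta<1$. Consider a coverage instance of total weight $1$ whose sizes lie in $\{s,1\}$, with $1/s$ polynomially bounded. In polynomial time one can build an instance of Optimization Problem 1 with sizes in $\{s,1\}$ and with $q_{ij},u^i_{kn}\in\{0,1\}$, which has the following property. Its optimum divided by $N$ is within $2\eta$ of the coverage optimum, both for capacity $1$ and for capacity $1+\delta$.

*Proof.* By rounding weights and duplicating demands, we may assume that there are $m$ demands of equal weight, at an additive cost of $\eta$. Number the caches $1,\dots,M$. Take a prime $P>2M/(\eta s)$ of polynomial size, with $P>M$.

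For each $c\in\mathbb Z_P$, create SCs $(j,c)$ and contents $(n,j,c)$ of size $s_n$. Call $(j,c)$ the *home* of $(n,j,c)$.

For each demand $D$ and each $(\sigma,\tau)\in\mathbb Z_P^2$, create a user. She is in range of exactly the SCs $(j,\sigma+\tau j)$, and she requests a personal content of size $1$. As alternatives, she accepts exactly the contents $(n,j,\sigma+\tau j)$ with $(n,j)\in D$.

Copying a coverage placement to all homes preserves its normalized value.

Conversely, fix a placement of the new instance. For each $(\sigma,\tau)$, the contents stored at home in the SCs $(j,\sigma+\tau j)$ form a coverage placement within the same capacity. So copies stored at home serve a fraction of the users no larger than the coverage optimum.

Any other stored copy serves at most $m$ users. This is clear for personal contents. For a content stored away from home, at most one pair $(\sigma,\tau)$ is consistent with both its home and its location. At most $2MP/s$ copies are stored in total, and there are $mP^2$ users. These copies therefore add at most $\eta$. ∎

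For such 0/1 data, Optimization Problems 1 and 3 coincide.

**Label Cover.** We use the following standard consequence of the PCP theorem and parallel repetition [13]; see also [4]. An instance consists of a biregular bipartite graph on $A\cup B$, and a map $\pi_{ab}:\Gamma\to\Sigma$ for each edge $ab$. A labeling satisfies the edge if $\pi_{ab}$ sends the label of $a$ to the label of $b$. For every $\eta>0$ there are constant-size alphabets $\Gamma,\Sigma$ for which it is NP-hard to distinguish two cases:

- YES: some labeling satisfies every edge.
- NO: no labeling satisfies more than a fraction $\eta$ of the edges.

Below, $o(1)$ denotes a quantity that tends to $0$ with $\eta$, uniformly over instances and placements.

A *test* is a pair $(b,y)$, where $b\in B$ and $y$ maps $\Sigma$ to the neighbors of $b$. Tests are drawn uniformly. A set $\Lambda\subseteq A\times\Gamma$ *passes* the test if, for some $\ell\in\Sigma$, it contains a pair $(a,\gamma)$ with $a=y(\ell)$ and $\pi_{ab}(\gamma)=\ell$. In the YES case, the $|A|$ pairs of a satisfying labeling pass every test.

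Let $\mu_b(\ell)$ be the fraction of neighbors $a$ of $b$ that have a pair $(a,\gamma)\in\Lambda$ with $\pi_{ab}(\gamma)=\ell$. Put $\mu_b^*=\max_\ell\mu_b(\ell)$.

**Lemma 7.** In the NO case, suppose $|\Lambda|\le\tau|A|$. Then $\mathbb E_b\,\mu_b^*\le(1+\tau)\sqrt\eta$, and $\Lambda$ fails a random test with probability at least $e^{-\tau}-(1+\tau)\sqrt\eta$.

*Proof.* At most a fraction $\tau\sqrt\eta$ of the vertices in $A$ have more than $\eta^{-1/2}$ labels in $\Lambda$. Give each $a$ a random one of its labels, if it has any, and give each $b$ a label attaining $\mu_b^*$. By biregularity, the expected fraction of satisfied edges is at least $\sqrt\eta\,(\mathbb E\mu_b^*-\tau\sqrt\eta)$. This fraction is at most $\eta$, which proves the first claim.

For $\mu\in[0,1]$ we have $1-\mu\ge e^{-\mu}(1-\mu^2)$. Hence, for any $\mu_\ell\in[0,1]$,
$$\prod_\ell(1-\mu_\ell)\ \ge\ e^{-\sum_\ell\mu_\ell}\Big(1-\sum_\ell\mu_\ell^2\Big)\ \ge\ e^{-\sum_\ell\mu_\ell}-\max_\ell\mu_\ell . \tag{3}$$
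The failure probability is $\mathbb E_b\prod_\ell(1-\mu_b(\ell))$, and $\mathbb E_b\sum_\ell\mu_b(\ell)\le\tau$. The second claim follows from (3) and Jensen's inequality. ∎

**Item 2.** Create a *label cache* for each $a\in A$, and a content of size $1$ for each $\gamma\in\Gamma$. The demands are the tests. In the YES case the optimum is $1$. A cache of capacity $1+\delta<2$ holds at most one label, so in the NO case Lemma 7 bounds the value by $\beta+o(1)$. Lemma 6 completes the proof.

**Item 1: construction.** Fix rational numbers $h=h_1/h_2$ and $w$ in $(0,1)$, to be chosen below. Keep the label caches and their contents.

Add a *choice cache* $(b,x,a)$ for each $b\in B$, each $x:\Sigma\to\{1,\dots,h_2\}$ and each $a\in A$. The index $a$ only serves to make $|A|$ copies. Call a label $\ell$ *marked* for this cache if $x(\ell)\le h_1$. There are $T|A|/h$ choice caches, where $T=|B|\,h_1h_2^{|\Sigma|-1}$.

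The choice caches use two kinds of contents:

- *short* contents $(a,\gamma)\in A\times\Gamma$, of size $1/|A|$;
- *long* contents $(g,a,\gamma)\in\{1,\dots,T\}\times A\times\Gamma$, of size $1$.

There are two types of demands. All choices in their definitions are uniform and independent.

- *Type 1, of total weight $w$.* Draw a choice cache $j=(b,x,a)$, a map $y$ from $\Sigma$ to the neighbors of $b$, and a test. The demand is hit if the short contents in $j$ pass the test. It is also hit if, for some label $\ell$ marked for $j$, the label cache $y(\ell)$ stores a label that projects to $\ell$ at $b$.
- *Type 2, of total weight $1-w$.* Draw $g$ and a test. The demand is hit if the test is passed by the set of pairs $(a,\gamma)$ such that $(g,a,\gamma)$ is stored in some choice cache.

**YES case.** Fix a satisfying labeling, and let each label cache store its own label.

Exactly $T|A|$ choice caches have the label of their vertex $b$ marked. Let them store, one each, the $T|A|$ long contents that agree with the labeling. This hits all demands of type 2. The type 1 demands of these caches are hit by the label caches.

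Every other choice cache stores the labeling as $|A|$ short contents, which hits its type 1 demands. The value is $1$, with capacity $1$.

**NO case.** Allow capacity $1+\delta<2$. Let $\psi$ be the fraction of choice caches that hold a long content.

At most $\psi T|A|/h$ long contents are stored. Apply Lemma 7 for each $g$, and then Jensen's inequality. A type 2 demand is missed with probability at least $e^{-\psi/h}-o(1)$.

Let $F_j$ be the probability that the short contents of choice cache $j$ fail a test. They number at most $\delta|A|$ if $j$ holds a long content, and at most $(1+\delta)|A|$ otherwise. By Lemma 7,
$$\mathbb E_jF_j\ge e^{-\delta}(e^{-1}+\beta\psi)-o(1).$$

Define $\mu_b$ from the contents of the label caches. Each holds at most one label, so $\sum_\ell\mu_b(\ell)\le1$. Given $j=(b,x,a)$, a type 1 demand is missed with probability
$$F_j\prod_{\ell\text{ marked}}(1-\mu_b(\ell)).$$
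For fixed $b$ and random $x$, the sum $Z=\sum_{\ell\text{ marked}}\mu_b(\ell)$ has mean at most $h$ and variance at most $\mu_b^*$. By (3), the product is at least $e^{-h}-|Z-\mathbb E_xZ|-\mu_b^*$. Both error terms have expectation $o(1)$, by Lemma 7.

Since $0\le F_j\le1$, the total missed weight is at least
$$w\,e^{-\delta-h}(e^{-1}+\beta\psi)+(1-w)\,e^{-\psi/h}-o(1). \tag{4}$$

**Choice of parameters.** First consider the real values
$$h=1-\frac1{e-1},\qquad w=\frac1{1+he^{\kappa-\delta}} .$$
Then $e^{-1}+\beta h=\beta$ and $\beta e^{-h}=e^{\kappa-1}$. Using the tangent to $e^{-\psi/h}$ at $\psi=h$, the two main terms of (4) sum to at least
$$w\,e^{\kappa-\delta-1}(1+\psi-h)+\frac{1-w}{e}\Big(1-\frac{\psi-h}{h}\Big)=\frac1e+w\,\Delta(\delta).$$

Since $h<0.42$ and $e^\kappa<1.14$, we have $w>2/3$. The main terms of (4) are continuous in $(h,w)$, uniformly over $\psi\in[0,1]$. Choose rational $h$ and $w$ close to the values above, and then choose $\eta$ small. The NO value is then below $\beta-\frac23\Delta(\delta)$ by a positive constant, and Lemma 6 applies. For $\delta=0$, this bound is $0.5999\ldots<0.6$. ∎

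## Appendix E: Proof of Theorem 2, Item 3

A *unique game* is a Label Cover instance, not necessarily biregular, in which both sides use the same alphabet $\Omega$ and every $\pi_{ab}$ is a bijection. The Unique Games Conjecture [14] states that, for every $\eta>0$, there is a constant-size $\Omega$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

Reduce the same SAT formula both to a unique game and to the Label Cover instance of Appendix D. The latter supplies only the short contents and the tests. From now on, $a$, $b$ and $\pi_{ab}$ refer to the unique game. A random $b$, and a random neighbor of $b$, are drawn according to its edge distribution.

**Construction.** Fix a small rational $\nu>0$, and let $\rho=1-2\nu$. A *noisy copy* of $x\in\{0,1\}^\Omega$ flips each bit independently with probability $\nu$. Write $T_\rho g(x)$ for the average of $g$ over noisy copies of $x$, and $\neg x$ for the complement of $x$.

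Create a cache $(a,x)$ for each left vertex $a$ and each $x\in\{0,1\}^\Omega$. Add a long content of size $1$ for each label in $\Omega$. Given $b$, write $j(a,x)$ for the cache $(a,x\circ\pi_{ab})$.

To generate a demand, draw $b$ and a uniform $x$. Then choose one of two types, each with probability $1/2$.

- *Type 1.* Independently draw neighbors $a,a'$ of $b$, a noisy copy $x'$ of $x$, a noisy copy $x''$ of $\neg x$, and two tests. The demand is hit if the short contents of $j(a,x')$ pass the first test, or those of $j(a',x'')$ pass the second.
- *Type 2.* For each $\ell\in\Omega$, independently draw a neighbor $a_\ell$ of $b$, and a noisy copy $x^\ell$ of $x$ conditioned on $x^\ell_\ell=0$. The demand is hit if, for some $\ell$, the cache $j(a_\ell,x^\ell)$ stores $\pi_{a_\ell b}^{-1}(\ell)$.

**YES case.** Let $\gamma$ be a labeling of value at least $1-\eta$. Cache $(a,x)$ stores $\gamma(a)$ if $x_{\gamma(a)}=0$. Otherwise it stores short contents that pass every test.

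Taking $\ell=\gamma(b)$ shows that a type 2 demand is hit with probability at least $1-\eta$. One of $x$ and $\neg x$ has a $1$ in coordinate $\gamma(b)$, so a type 1 demand is hit with probability at least $1-\eta-\nu$.

**NO case.** Cache $(a,x)$ stores a label $\gamma$ only if $x_\gamma=0$, since the other such pairs lie in no demand.

Fix $b$, and let $g_\ell(x)$ be the probability, over neighbors $a$, that $j(a,x)$ stores $\pi_{ab}^{-1}(\ell)$. Then $\sum_\ell g_\ell\le1$. Also $g_\ell(x)=\mathbf 1[x_\ell=0]\,h_\ell(x)$, where $h_\ell$ takes values in $[0,1]$ and does not depend on $x_\ell$. Put
$$\mu_\ell=T_\rho h_\ell,\qquad \psi=\sum_\ell T_\rho g_\ell,\qquad Z(x)=\sum_\ell(-1)^{x_\ell}\mu_\ell(x).$$
Since $T_\rho g_\ell=\frac12(1+\rho(-1)^{x_\ell})\mu_\ell$, we have $\sum_\ell\mu_\ell=2\psi-\rho Z$. By (3), a type 2 demand at $(b,x)$ is missed with probability
$$\prod_\ell(1-\mu_\ell(x))\ \ge\ e^{-2\psi(x)}-|Z(x)|-\sum_\ell\mu_\ell(x)^2. \tag{5}$$

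We next bound the two error terms. The Fourier coefficients of $Z$ are $\hat Z(I)=\sum_{\ell\in I}\hat\mu_\ell(I\setminus\{\ell\})$. By Parseval's identity and Cauchy–Schwarz, both $\mathbb E_xZ^2$ and $\mathbb E_x\sum_\ell\mu_\ell^2$ are at most
$$\sum_{\ell,I}(|I|+1)\rho^{2|I|}\hat h_\ell(I)^2\ \le\ \frac1{1-\rho}\sum_\ell\|T_{\sqrt\rho}\,h_\ell\|_2^2\ \le\ \frac1{1-\rho}\sum_\ell(\mathbb Eh_\ell)^{2/(1+\rho)}.$$
The first step uses $(k+1)\rho^k\le1/(1-\rho)$. The second uses $0\le h_\ell\le1$ and the hypercontractive inequality $\|T_{\sqrt\rho}\,h\|_2\le\|h\|_{1+\rho}$ on the uniform cube [17, Ch. 9].

Let $m_b=\max_\ell\mathbb Eh_\ell$. Since $\sum_\ell\mathbb Eh_\ell\le2$, the last bound is at most $2m_b^{(1-\rho)/(1+\rho)}/(1-\rho)$.

Label each $b$ by a label attaining $m_b$. Label each $a$ by the long content, if any, of the cache $(a,x)$ for a uniform $x$. The expected fraction of satisfied edges is at least $\mathbb E_bm_b/2$, so $\mathbb E_bm_b\le2\eta$. By Jensen's inequality, the error terms in (5) have expectation $o(1)$ for fixed $\nu$.

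A cache that holds a long content has no room for short ones. Any other cache fails a test with probability at least $e^{-1}-o(1)$, by Lemma 7. Put $E(y)=e^{-1}+\beta y$. A type 1 demand at $(b,x)$ is then missed with probability at least $E(\psi(x))\,E(\psi(\neg x))-o(1)$.

Write $\psi(x)=y+d$ and $\psi(\neg x)=y-d$. Pairing $x$ with $\neg x$, the total missed weight is at least the average of
$$\tfrac12\big(E(y)^2-\beta^2d^2\big)+\tfrac12e^{-2y}\cosh(2d), \tag{6}$$
minus $o(1)$. There are two cases.

- If $y>0.8$, then $|d|\le0.2$ and $y\le1$, and (6) exceeds $0.44$.
- If $y\le0.8$, then $e^{-2y}>\beta^2/2$. Since $\cosh(2d)\ge1+2d^2$, expression (6) is at least $Y(y)=\frac12(E(y)^2+e^{-2y})$. We have $Y(0.445)>0.41604$, $\;|Y'(0.445)|<0.001$, and $Y''>0.39$ everywhere. Hence $Y>0.41603$.

The NO value is thus at most $0.58397+o(1)$, while the YES value is at least $1-\nu-\eta$. Choose $\nu$ small, then choose $\eta$ small, and apply Lemma 6. ∎
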